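\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\pc}{\mathit{pc}}
\newcommand{\pathc}{\mathit{path}}
\newcommand{\bs}{\mathit{bs}}
\newcommand{\fs}{\mathit{fs}}
\newcommand{\Dom}{\mathit{Dom}}
\newcommand{\symsem}{\mathit{symsem}}
\newcommand{\ps}[1]{\rightsquigarrow_{#1}}
\newcommand{\reach}[1]{\rightarrow^{+}_{#1}}
\newcommand{\match}[1]{\mathrel{\triangleright_{#1}}}
\newcommand{\loose}[1]{\mathrel{\blacktriangleright_{#1}}}
\newcommand{\rn}[1]{\textsc{#1}}
\newcommand{\runin}[1]{\smallskip\noindent\textbf{#1.}}

\begin{document}

\title{A Short Soundness Proof for Forward Symbolic Execution of Binary Code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Soundness Proof for Forward Symbolic Execution}
\institute{}
\maketitle

\begin{abstract}
A symbolic executor for binary code has to merge paths, forget values and
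reuse summaries. Lindner et al.\ express these operations by ten inference
rules and verify in HOL4 that the rules are sound whenever the concrete
semantics is total and each of its steps is simulated by the symbolic
semantics. We give a short, self-contained proof of this theorem, for any
language of well-sorted first-order expressions. Soundness is defined by a
minimal partial interpretation of the source state and an extension of it for
the target state. One lemma replaces this pair by a single total valuation: a
summary is sound exactly when every valuation can be made to fit it by
changing only its free symbols. The ten rules then follow from three short
arguments. The proof also shows that determinism and two of the side
conditions are unnecessary. We include proofs of the one-step simulation for
a pen-and-paper model of the BIR language and of the transfer from sound
summaries to contracts.
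\end{abstract}

\section{Introduction}

Symbolic execution~\cite{King} runs a program on unknown inputs and records
each path by a store of expressions and a path condition. On binary code, both
the number of paths and the size of the expressions soon become unmanageable.
A practical executor therefore edits its results as it goes. It discards
paths, replaces large expressions by new symbols, and instantiates summaries
that it has computed before. If the executor is used for verification, each of
these edits needs a proof.

Lindner, Palmskog, Constable, Dam, Guanciale and Nemati~\cite{Lindner26},
extending~\cite{Lindner23}, reduce the edits to ten inference rules over
summaries called \emph{progress structures}. Their main
result~\cite[Sec.~4]{Lindner26} is that the rules are sound for every total,
deterministic concrete semantics and every symbolic semantics that simulates
it step by step. Soundness here includes progress: the concrete run must
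actually arrive at a target of the summary. Their paper explains the rules
informally and leaves the proof to a HOL4 development, whose definitions and
proofs it reports at about 16,000 lines.

We prove the theorem with the same definition of soundness and the same rules.
The idea is to evaluate the source and the targets of a summary under
\emph{one total} valuation, as reachability logic does~\cite{OnePath,AllPath}.
Say that a valuation \emph{fits} a summary if the concrete source state that
it describes, when there is one, runs to a concrete target state that it also
describes. We show that a summary is sound if and only if
\[
  \forall\,(\text{symbols of the source})\;\;
  \exists\,(\text{other symbols}).\quad \text{the valuation fits}.
\]
Once this is known, the side conditions on symbols are the familiar conditions
against variable capture. The domains of interpretations play no further part.

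Our contributions are the following:
\begin{enumerate}
\item We characterize sound progress structures by fitting valuations
  (Lemma~\ref{lem:fit}).
\item We deduce the soundness of all ten rules (Theorem~\ref{thm:rules}),
  assuming well-sorted first-order expressions, a total concrete semantics
  and one-step simulation. One argument treats the axiom, one treats both
  substitution rules, and one treats the other seven rules. Determinism and
  two of the original side conditions are not used.
\item For completeness, we prove the two numbered theorems
  of~\cite{Lindner26}: simulation for BIR, as modeled in
  Table~\ref{tab:bir} (Theorem~\ref{thm:bir}), and the transfer to contracts
  (Theorem~\ref{thm:contract}).
\end{enumerate}
No result of~\cite{Lindner26,Lindner23} is used in the proofs. Our proofs have
not been mechanized.

\section{Background}

\subsection{Concrete semantics and BIR}

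A concrete state $s=(l,\delta)$ has a label $\pc(s)=l$ and a store $\delta$,
which is a partial map from variables to values. A concrete semantics is a
relation $\rightarrow$ on states. It is \emph{total} if every state has a
successor. For a set $L$ of labels, we write $s\reach{L}s'$ if there is a run
$s=s_0\rightarrow\dots\rightarrow s_n=s'$ with $n>0$ and $\pc(s_i)\in L$ for
all $i<n$. The relation $\reach{L}$ is transitive and grows with $L$.

The intended instance is the intermediate language BIR~\cite{TrABin}. Its
values are words and memories. We give each statement a label and write $l+1$
for the label after $l$. Failure and successful termination are represented by
reserved labels $\bot$ and $\top$, which carry no statement.
Table~\ref{tab:bir} gives the semantics. Only Theorem~\ref{thm:bir} depends on
it.

\subsection{Running example}

We borrow one instruction from the modular exponentiation routine
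of~\cite{Lindner26}:
\[
  8:\quad \mathtt{R1} := (\mathtt{R1}*\mathtt{R1})\mathbin{\%}\mathtt{R2}.
\]
Suppose that the two registers initially hold the symbols $a$ and $m$. An
executor that does not need the result may record only that control reaches
label~9, with $m$ in \texttt{R2} and a new symbol $\beta$ in \texttt{R1}. This
summary means that for all $a$ and $m$ there is a suitable $\beta$.

\subsection{Challenges and approach}

The quantifiers in a summary are implicit. A symbol is universal if it occurs
in the source and existential otherwise, so editing a summary can change its
quantifiers. The definition of soundness encodes them in the domains of two
partial interpretations. To verify a rule straight from that definition, one
converts an interpretation of the new source into one with exactly the domain
of the old source. One then obtains an extension for an old target, converts
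it into an extension for a new target, and checks that this is compatible with
the interpretation one started from.

We do this work once, in Lemma~\ref{lem:fit}. After that, proving a rule
amounts to saying which symbols receive which values.

\section{Symbolic Semantics}
\label{sec:symsem}

Symbolic expressions $u,v,w$ are well-sorted first-order terms and formulas
over \emph{symbols} $\alpha,\beta$. Every sort is nonempty, and equality and
the connectives have their usual meaning. Boolean expressions are written
$\phi,\psi$, and $\Lambda(u)$ is the set of symbols of $u$. If expressions
contain quantifiers, then $\Lambda$ omits quantified occurrences and
substitution avoids capture.

An \emph{interpretation} $H$ is a sort-respecting partial map from symbols to
values. It gives $u$ a value $H(u)$ when $\Lambda(u)\subseteq\Dom(H)$. A
\emph{valuation} $g,h,k$ is a total interpretation. Every interpretation
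extends to a valuation. We write $\models\phi$ if $\phi$ is true under every
valuation; this is the side condition written $\forall H.\,H(\phi)$
in~\cite{Lindner26}.

A substitution $\theta=[v/\alpha]$ replaces $\alpha$ by an expression $v$ of
the same sort. We write $h\circ\theta$ for the valuation
$\beta\mapsto h(\beta\theta)$. We use the two textbook properties of
first-order syntax~\cite[Ch.~III]{EFT}:
\begin{description}
\item[Coincidence.] $H(u)$ depends only on the restriction of $H$ to
  $\Lambda(u)$.
\item[Substitution.] $h(u\theta)=(h\circ\theta)(u)$ and
  $\Lambda(u\theta)=\bigcup_{\beta\in\Lambda(u)}\Lambda(\beta\theta)$.
\end{description}

A \emph{symbolic state} $\sigma=(l,\Delta,\phi)$ has a label $\pc(\sigma)=l$,
a store $\Delta$ of symbolic expressions, and a path condition
$\pathc(\sigma)=\phi$. Evaluation acts on stores pointwise, and $\Lambda$ and
substitution extend to states and to arbitrary sets of states.

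\begin{definition}[\cite{Lindner26}]
Let $\sigma=(l,\Delta,\phi)$. We write $\sigma\match{H}s$, and say that
$\sigma$ \emph{matches} $s$, if $\Lambda(\sigma)\subseteq\Dom(H)$, $H(\phi)$
is true, and $s=(l,H(\Delta))$.
\end{definition}

A \emph{symbolic semantics} assigns to each $\sigma$ a set $\symsem(\sigma)$
of symbolic states. It \emph{simulates} $\rightarrow$ if
\begin{equation}
\label{eq:sim}
  \sigma\match{H}s \text{ and } s\rightarrow s'
  \quad\text{imply}\quad
  \tau\match{H}s' \text{ for some } \tau\in\symsem(\sigma).
\end{equation}

Table~\ref{tab:bir} defines both semantics for BIR. For a program expression
$e$, we write $\delta(e)$ for its value in $\delta$, and $\bar e$ for the
result of replacing each variable $x$ in $e$ by $\Delta(x)$. Jump targets are
resolved by $t_\phi(u)=\{H(u)\mid H(\phi)\text{ is true}\}$, and an
unconditional jump is a conditional one with a true guard. The rows for
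assignments, assertions and jumps follow~\cite{Lindner23,Lindner26}. We supply
the evident remaining rows, which make $\rightarrow$ total. A \emph{type
error} means that the statement reads a variable missing from the store, or is
ill-sorted given the sorts of the store's entries. That row takes precedence
over the others.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l|l}
\textbf{Statement at $l$} & \textbf{Successor of $(l,\delta)$}
  & \textbf{Successors of $(l,\Delta,\phi)$}\\ \hline\hline
$x:=e$ & $(l+1,\delta[x\mapsto\delta(e)])$
  & $(l+1,\Delta[x\mapsto\bar e],\phi)$\\ \hline
$\mathsf{assert}\ e$ & $(l+1,\delta)$ if $\delta(e)$
  & $(l+1,\Delta,\phi\wedge\bar e)$\\
 & $(\bot,\emptyset)$ otherwise
  & $(\bot,\emptyset,\phi\wedge\neg\bar e)$\\ \hline
$\mathsf{if}\ e\ \mathsf{goto}\ e_1\ \mathsf{else}\ e_2$
  & $(\delta(e_1),\delta)$ if $\delta(e)$
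  & $(l',\Delta,\phi\wedge\bar e)$, $l'\in t_{\phi\wedge\bar e}(\bar e_1)$\\
 & $(\delta(e_2),\delta)$ otherwise
  & $(l',\Delta,\phi\wedge\neg\bar e)$,
    $l'\in t_{\phi\wedge\neg\bar e}(\bar e_2)$\\ \hline
$\mathsf{halt}$ & $(\top,\emptyset)$ & $(\top,\emptyset,\phi)$\\ \hline
type error & $(\bot,\emptyset)$ & $(\bot,\emptyset,\phi)$\\ \hline
no statement & $(l,\delta)$ & $(l,\Delta,\phi)$
\end{tabular}
\medskip
\caption{Concrete and symbolic semantics of BIR.}
\label{tab:bir}
\end{table}

\begin{theorem}
\label{thm:bir}
The two semantics of Table~\ref{tab:bir} satisfy~\eqref{eq:sim}.
\end{theorem}

\begin{proof}
Let $(l,\Delta,\phi)\match{H}(l,\delta)$. The two stores have the same domain
and the same sorts, so the same row applies to both states. No successor
contains new symbols. For each expression $e$ that the row evaluates, we have
$H(\bar e)=\delta(e)$ by induction on $e$: for variables this is
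$H(\Delta)=\delta$, and both sides interpret constants and operators alike.
Hence the symbolic branch corresponding to the concrete one has a path
condition that is true under $H$, and a store that $H$ maps to the new
concrete store. Except for jumps, its label is the new concrete label. For a
jump to $\delta(e_i)=H(\bar e_i)$, the interpretation $H$ itself shows that
this label is among the resolved targets. \qed
\end{proof}

\section{Symbolic Execution}

From now on the concrete and symbolic semantics are arbitrary.

\subsection{Progress structures}

A \emph{progress structure} $A=(\sigma\ps{L}\Pi)$ has a symbolic source state
$\sigma$, a label set $L$, and a set $\Pi$ of symbolic target states. Its
\emph{bound} symbols are $\bs(A)=\Lambda(\sigma)$, and its \emph{free} symbols
are $\fs(A)=\Lambda(\Pi)\setminus\Lambda(\sigma)$.

\begin{definition}[\cite{Lindner26}]
\label{def:sound}
Write $\tau\loose{H}s'$ if $\tau\match{H'}s'$ for some extension
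$H'\supseteq H$. The structure $\sigma\ps{L}\Pi$ is \emph{sound} if, whenever
$\Dom(H)=\Lambda(\sigma)$ and $\sigma\match{H}s$, there are $s'$ and
$\tau\in\Pi$ with $s\reach{L}s'$ and $\tau\loose{H}s'$.
\end{definition}

We regard a symbolic state $\sigma=(l,\Delta,\phi)$ as a partial function on
valuations:
\[
  \sigma(h)=(l,h(\Delta))\quad\text{if $h(\phi)$ is true, and undefined
  otherwise.}
\]
Thus $\sigma(h)=s$ means $\sigma\match{h}s$. By coincidence, $\sigma(h)$
depends only on the values of $h$ on $\Lambda(\sigma)$. By substitution,
$(\sigma\theta)(h)=\sigma(h\circ\theta)$, each side being defined when the
other is. A formula such as $s\reach{L}\tau(g)$ includes the claim that
$\tau(g)$ is defined.

\begin{definition}
A valuation $g$ \emph{fits} $\sigma\ps{L}\Pi$ if $\sigma(g)$ is undefined or
$\sigma(g)\reach{L}\tau(g)$ for some $\tau\in\Pi$.
\end{definition}

Whether $g$ fits $A$ depends only on its values on $\bs(A)\cup\fs(A)$.

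\begin{lemma}
\label{lem:fit}
For every progress structure $A$, the following are equivalent:
\begin{enumerate}
\item[(a)] $A$ is sound;
\item[(b)] every valuation agrees on $\bs(A)$ with a valuation that fits $A$;
\item[(c)] every valuation agrees outside $\fs(A)$ with a valuation that fits
  $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A=(\sigma\ps{L}\Pi)$. Fix a valuation $h$, and let $H$ be its restriction
to $\Lambda(\sigma)$. Every $H$ in Definition~\ref{def:sound} arises in this
way, so it suffices to compare (a) at $H$ with (b) and (c) at $h$.

If $\sigma(h)$ is undefined, then (a) is vacuous and $h$ itself witnesses (b).
Otherwise $\sigma$ matches exactly one state $s$ under $H$, and $\sigma(g)=s$
for every valuation $g\supseteq H$. Since any extension of $H$ extends further
to a valuation, $\tau\loose{H}s'$ holds if and only if $\tau(g)=s'$ for some
valuation $g\supseteq H$. So (a) and (b) both say that
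$\sigma(g)\reach{L}\tau(g)$ for some $\tau\in\Pi$ and some valuation
$g\supseteq H$.

A witness for (c) is a witness for (b), because $\bs(A)$ and $\fs(A)$ are
disjoint. A witness for (b) becomes one for (c) when we reset it to $h$
outside $\bs(A)\cup\fs(A)$. \qed
\end{proof}

\subsection{Inference rules}

Fig.~\ref{fig:rules} lists the ten rules of~\cite[Sec.~4.2]{Lindner26}. As in
that paper, $\sigma\Rightarrow\sigma'$ means that the two states have the same
label and store, and that $\models\pathc(\sigma)\Rightarrow\pathc(\sigma')$.

\begin{figure}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
\textbf{Rule} & \textbf{Side conditions} & \textbf{Conclusion $C$}\\
\hline\hline
\multicolumn{3}{l}{\emph{No premise}}\\ \hline
\rn{symbstep} & $\pc(\sigma)\in L$ & $\sigma\ps{L}\symsem(\sigma)$\\
\hline\hline
\multicolumn{3}{l}{\emph{Premise} $A=(\sigma\ps{L}\Pi)$}\\ \hline
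\rn{rename} & $\alpha'\notin\Lambda(\sigma)\cup\Lambda(\Pi)$
  & $\sigma[\alpha'/\alpha]\ps{L}\Pi[\alpha'/\alpha]$\\ \hline
\rn{subst} & $\alpha\in\Lambda(\sigma)$, $\Lambda(v)\cap\fs(A)=\emptyset$
  & $\sigma[v/\alpha]\ps{L}\Pi[v/\alpha]$\\
\hline\hline
\multicolumn{3}{l}{\emph{Premise} $A=(\sigma\ps{L}\Pi\cup\{\tau\})$,
  \emph{where} $\tau=(l,\Delta,\phi)$}\\ \hline
\rn{infeasible} & $\models\neg\phi$ & $\sigma\ps{L}\Pi$\\ \hline
\rn{case} & none & $\sigma\ps{L}\Pi\cup\{(l,\Delta,\phi\wedge\psi),$\\
 & & $\qquad(l,\Delta,\phi\wedge\neg\psi)\}$\\ \hline
\rn{consequence} & $\sigma'\Rightarrow\sigma$, $\tau\Rightarrow\tau'$,
  & $\sigma'\ps{L}\Pi\cup\{\tau'\}$\\
 & $\Lambda(\sigma')\cap\fs(A)=\emptyset$ & \\ \hline
\rn{transfer} & $\models\pathc(\sigma)\Rightarrow\psi$,
  & $\sigma\ps{L}\Pi\cup\{(l,\Delta,\phi\wedge\psi)\}$\\
 & $\Lambda(\psi)\subseteq\Lambda(\pathc(\sigma))$ $(\dagger)$ & \\ \hline
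\rn{freesymb\_rename} & $\alpha'\notin\Lambda(\sigma)\cup\Lambda(\tau)$,
  & $\sigma\ps{L}\Pi\cup\{\tau[\alpha'/\alpha]\}$\\
 & $\alpha\notin\Lambda(\sigma)$ $(\dagger)$ & \\ \hline
\rn{simplify} & $\Delta(x)=u$,
  $\alpha\notin\Lambda(\sigma)\cup\Lambda(\tau)$,
  & $\sigma\ps{L}\Pi\cup{}$\\
 & $\Lambda(w)\subseteq\Lambda(\tau)$,
  & $\quad\{(l,\Delta[x\mapsto v],\phi\wedge\alpha=w)\}$\\
 & $\models(\phi\wedge\alpha=w)\Rightarrow u=v$ & \\
\hline\hline
\multicolumn{3}{l}{\emph{Premises} $A=(\sigma\ps{L}\Pi)$ \emph{and}
  $B=(\tau\ps{L'}\Pi')$}\\ \hline
\rn{sequence} & $\Lambda(\sigma)\cap\fs(B)=\emptyset$
  & $\sigma\ps{L\cup L'}(\Pi\setminus\{\tau\})\cup\Pi'$
\end{tabular}
\caption{The rules of Lindner et al., grouped by their premises.}
\label{fig:rules}
\end{figure}

\begin{theorem}
\label{thm:rules}
Let expressions be as in Sec.~\ref{sec:symsem}, let $\rightarrow$ be total,
and let $\symsem$ satisfy~\eqref{eq:sim}. For each rule in
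Fig.~\ref{fig:rules}, if the premises are sound and the side conditions hold,
then the conclusion is sound. Hence every derivable progress structure is
sound. This remains true if the two conditions marked $(\dagger)$ are dropped.
\end{theorem}

\begin{proof}
Fix a valuation $h$. By Lemma~\ref{lem:fit}(b), we must find a valuation that
fits the conclusion $C$ and agrees with $h$ on $\bs(C)$.

\runin{Rule \rn{symbstep}}
The valuation $h$ itself fits. Indeed, if $\sigma(h)$ is defined, then it has
a successor by totality. By~\eqref{eq:sim}, this successor is $\tau(h)$ for
some $\tau\in\symsem(\sigma)$, and the step starts at $\pc(\sigma)\in L$.

\runin{Rules \rn{rename} and \rn{subst}}
Here $C$ results from applying a substitution $\theta$ to $A$. So $g$ fits $C$
if and only if $g\circ\theta$ fits $A$, and
$\bs(C)=\bigcup_{\beta\in\bs(A)}\Lambda(\beta\theta)$. Moreover,
\emph{$\theta$ sends the free symbols of $A$ to distinct symbols outside
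$\bs(C)$}. In \rn{rename}, this holds because $\theta$ renames the symbols of
$A$ injectively. In \rn{subst}, $\theta$ fixes the free symbols, and none of
them lies in $\bs(A)\cup\Lambda(v)$.

By Lemma~\ref{lem:fit}(b), some $k$ fits $A$ and agrees with $h\circ\theta$ on
$\bs(A)$. Obtain $g$ from $h$ by giving the symbol $\beta\theta$ the value
$k(\beta)$, for each $\beta\in\fs(A)$. Then $g$ agrees with $h$ on $\bs(C)$.
Therefore $g\circ\theta$ agrees with $k$ on $\bs(A)$, and by construction it
does so on $\fs(A)$ too. So $g\circ\theta$ fits $A$, and $g$ fits $C$.

\runin{The other seven rules}
Each of these keeps all labels of $A$ and all targets of $A$ other than
$\tau$. Let $\sigma'$ be the source of $C$, which is $\sigma$ except in
\rn{consequence}. In every case $\sigma'\Rightarrow\sigma$ and
$\bs(C)\cap\fs(A)=\emptyset$. By Lemma~\ref{lem:fit}(c), some $g$ fits $A$ and
agrees with $h$ on $\bs(C)$.

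If $\sigma'(g)$ is undefined, then $g$ fits $C$. Otherwise let
$s=\sigma'(g)=\sigma(g)$. Then $s\reach{L}\rho(g)$ for some target $\rho$ of
$A$, and if $\rho\neq\tau$, then $g$ again fits $C$. We are left with the case
\[
  s\reach{L}\tau(g).
\]
Changing $g$ outside $\bs(C)$ preserves both the agreement with $h$ and the
value $s$ of the source. It thus suffices to make such a change $g'$ for which
some target of $C$ evaluates to $\tau(g)$, or to a state reachable from
$\tau(g)$ within the labels of $C$.
\begin{itemize}
\item \rn{infeasible}. This case cannot arise, since $\tau(g)$ is undefined.
\item \rn{case}, \rn{consequence}, \rn{transfer}. Take $g'=g$. The new targets
  have the label and store of $\tau$, and one of them has a path condition
  that is true at $g$. The reasons are, respectively, that $g$ satisfies
  $\psi$ or $\neg\psi$, that $\tau\Rightarrow\tau'$, and that $g$ satisfies
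  $\pathc(\sigma)$.
\item \rn{freesymb\_rename}. Take $g'=g[\alpha'\mapsto g(\alpha)]$, which is
  allowed as $\alpha'\notin\Lambda(\sigma)$. Since $g'(\alpha')=g'(\alpha)$
  and $\alpha'\notin\Lambda(\tau)$, we have
  $(\tau[\alpha'/\alpha])(g')=\tau(g')=\tau(g)$.
\item \rn{simplify}. Take $g'=g[\alpha\mapsto g(w)]$, which is allowed as
  $\alpha\notin\Lambda(\sigma)$. Since $\alpha$ occurs in neither $\tau$ nor
  $w$, we have $\tau(g')=\tau(g)$, and $g'$ satisfies $\phi\wedge\alpha=w$.
  Hence $g'(u)=g'(v)$, and the new target evaluates to $\tau(g)$ at $g'$.
\item \rn{sequence}. By Lemma~\ref{lem:fit}(c), take $g'$ that fits $B$ and
  agrees with $g$ outside $\fs(B)$. The set $\fs(B)$ misses both
  $\Lambda(\sigma)$ and $\Lambda(\tau)$. So the change is allowed, and
  $\tau(g)=\tau(g')\reach{L'}\tau'(g')$ for some $\tau'\in\Pi'$. \qed
\end{itemize}
\end{proof}

\subsection{Symbolic execution example}

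The summary in the running example is
\[
  (8,[\mathtt{R1}\mapsto a,\mathtt{R2}\mapsto m],\mathit{true})
  \ps{\{8\}}
  \{(9,[\mathtt{R1}\mapsto\beta,\mathtt{R2}\mapsto m],\mathit{true})\}.
\]
A valuation $g$ fits it exactly when $g(\beta)=g((a*a)\mathbin{\%}m)$. Any
valuation can be made to fit by resetting $\beta$, so the summary is sound.
Deriving it by \rn{symbstep}, \rn{simplify} and \rn{consequence} and following
the proof above produces this same assignment.

Substituting $\beta$ for $a$ would violate the side condition of \rn{subst}. A
fitting valuation would then need
$g(\beta)=g((\beta*\beta)\mathbin{\%}m)$. This fails for $g(\beta)=2$ and
$g(m)=3$, and no free symbol is left to change.

\section{Application: Contracts}

To verify a program, Lindner et al.\ turn a sound progress structure into a
contract in the style of Lundberg et al.~\cite{Lundberg}. This step
\cite[Theorem~2]{Lindner26} also follows from Lemma~\ref{lem:fit}.

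\begin{theorem}
\label{thm:contract}
Let $\sigma\ps{L}\Pi$ be sound, and let $P$ and $Q$ be predicates on concrete
states. Assume the following for all $s$, $s'$, $H$ and $\tau\in\Pi$:
\begin{enumerate}
\item[(i)] if $\pc(s)=\pc(\sigma)$ and $P(s)$, then $\sigma$ matches $s$ under
  some interpretation;
\item[(ii)] if $\sigma\match{H}s$, $\tau\loose{H}s'$ and $P(s)$, then $Q(s')$;
\item[(iii)] $\pc(\tau)\notin L$.
\end{enumerate}
Then for each $s$ with $\pc(s)=\pc(\sigma)$ and $P(s)$, there is an $s'$ with
$s\reach{L}s'$, $\pc(s')\notin L$ and $Q(s')$.
\end{theorem}

\begin{proof}
Extend the interpretation from (i) to a valuation. Lemma~\ref{lem:fit}(b) then
gives a fitting valuation $g$ with $\sigma(g)=s$. So $s\reach{L}\tau(g)$ for
some $\tau\in\Pi$. Take $s'=\tau(g)$, and apply (iii), and (ii) with $H=g$.
\qed
\end{proof}

\section{Related Work}

The rules, the definition of soundness and the three theorems are due to
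Lindner et al.~\cite{Lindner26}, apart from the removal of unused hypotheses
in Theorem~\ref{thm:rules}. Nine of the rules already appear
in~\cite{Lindner23}. Those papers also give the argument for \rn{symbstep},
the intuition for \rn{transfer}, and the intended value of the new symbol in
\rn{simplify}. Their HOL4 development is the only other complete proof of
Theorem~\ref{thm:rules} that we know of. Our comparison rests on its published
descriptions, not on the proof scripts, and the length of a mechanization is
not directly comparable with that of a written proof. What we add is
Lemma~\ref{lem:fit} and the resulting common arguments for nine of the rules.
None of these arguments restricts or extends a partial interpretation, or
inducts over a run.

Reading both sides of a specification under one total valuation comes from the
reachability logic of Ro\c{s}u et al.~\cite{OnePath}; see also
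\cite[Definition~3.2]{AllPath} and the constructor-based version of Skeirik et
al.~\cite{Skeirik}. In that setting, unknown results are existentially
quantified in the target. Lemma~\ref{lem:fit} shows that progress structures
admit the same reading. The soundness theorems of~\cite{OnePath,AllPath}
concern partial correctness and different rules, so they do not supply the
terminating run inside $L$ that is required here. Adjusting the values of
logical variables in order to reuse a specification is also the idea behind
Kleymann's consequence rule for Hoare logic~\cite{Kleymann}.

The proof of Theorem~\ref{thm:bir} is the standard one. The identity
$H(\bar e)=\delta(e)$ is stated in~\cite[Lemma~3.1]{Lindner23}. De Boer and
Bonsangue~\cite{deBoer} study such correspondences between symbolic and
concrete steps, and Voogd et al.~\cite{Voogd} derive them from a rule format.

\section{Conclusion}

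A progress structure is sound exactly when every valuation can be made to fit
it by changing only its free symbols. For well-sorted first-order expressions
and a total concrete semantics with one-step simulation, this gives a short
proof of all ten rules of Lindner et al. Only \rn{symbstep} uses totality and
simulation. The other nine rules use nothing about execution except that
$\reach{L}$ is transitive and grows with $L$. It remains to be seen how much
this argument would shorten a mechanized proof.

\begin{thebibliography}{12}

\bibitem{deBoer}
de Boer, F.S., Bonsangue, M.: On the nature of symbolic execution. In: FM 2019.
Springer (2019)

\bibitem{EFT}
Ebbinghaus, H.D., Flum, J., Thomas, W.: Mathematical Logic, 2nd edn. Springer
(1994)

\bibitem{King}
King, J.C.: Symbolic execution and program testing. Commun. ACM
\textbf{19}(7), 385--394 (1976)

\bibitem{Kleymann}
Kleymann, T.: Hoare logic and auxiliary variables. Tech. Rep. ECS-LFCS-98-399,
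University of Edinburgh (1998)

\bibitem{Lindner23}
Lindner, A., Guanciale, R., Dam, M.: Proof-producing symbolic execution for
binary code verification. arXiv:2304.08848v1 (2023)

\bibitem{TrABin}
Lindner, A., Guanciale, R., Metere, R.: TrABin: Trustworthy analyses of
binaries. Sci. Comput. Program. \textbf{174}, 72--89 (2019)

\bibitem{Lindner26}
Lindner, A., Palmskog, K., Constable, S., Dam, M., Guanciale, R., Nemati, H.:
Forward symbolic execution for trustworthy automation of binary code
verification. In: VMCAI 2026. Springer (2026). Numbering refers to the
preprint, arXiv:2304.08848

\bibitem{Lundberg}
Lundberg, D., Guanciale, R., Lindner, A., Dam, M.: Hoare-style logic for
unstructured programs. In: SEFM 2020, pp. 193--213. Springer (2020)

\bibitem{OnePath}
Ro\c{s}u, G., \c{S}tef\u{a}nescu, A., Ciob\^{a}c\u{a}, \c{S}., Moore, B.M.:
One-path reachability logic. In: LICS 2013, pp. 358--367. IEEE (2013)

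\bibitem{Skeirik}
Skeirik, S., \c{S}tef\u{a}nescu, A., Meseguer, J.: A constructor-based
reachability logic for rewrite theories. Fundam. Inform. \textbf{173}(4)
(2020)

\bibitem{AllPath}
\c{S}tef\u{a}nescu, A., Ciob\^{a}c\u{a}, \c{S}., Mereuta, R., Moore, B.M.,
Ro\c{s}u, G., \c{S}erb\u{a}nu\c{t}\u{a}, T.F.: All-path reachability logic.
Log. Methods Comput. Sci. \textbf{15}(2), 5:1--5:23 (2019)

\bibitem{Voogd}
Voogd, E., Johnsen, E.B., Kl{\o}vstad, {\AA}.A.A., Rot, J., Silva, A.: Correct
and complete symbolic execution for free. arXiv:2606.21698 (2026)

\end{thebibliography}

\end{document}
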